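# The Price of Unknown Evaluator Arrivals in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Zhou, and Huang study dueling bandits in which evaluators arrive in an arbitrary order and each reverses the comparison result with an individual probability. We determine how the arrival order limits the Borda regret in their known-bias case. We consider $K\ge3$ arms, $T\ge K$ time slots, general preference matrices, and an arrival sequence fixed in advance, with each bias revealed on arrival. We first characterize the minimax weak and average regrets of **every** arrival sequence, up to universal constants. For weak regret, one algorithm attains this value without knowing the future arrivals or the horizon. For average regret, we prove that no algorithm can. When the future arrivals are hidden, the best worst-case ratio to the sequence's minimax regret is $\Theta((T/K)^{1/21})$. Three evaluators suffice for this lower bound, while two known bias levels cost only a constant. When the horizon is hidden, the optimal exponent rises to $(17-2\sqrt{70})/3\approx0.0889$, even if the entire sequence is announced. Explicit threshold rules match both lower bounds without logarithmic loss.

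## 1 Introduction

### 1.1 Motivation and Background

A platform that compares language models through its users does not choose which user comes next. Tang, Zhou, and Huang [1] model this as a dueling bandit in which an arbitrary evaluator arrives in each time slot. The evaluator reports the true comparison result with probability $\eta$. For known biases, they state a cumulative regret bound of order $\sqrt{BT\log T}/\Gamma$, for both weak and average Borda regret. Here $B$ counts the bias levels and $\Gamma$ averages $(2\eta-1)^2$ over them.

For average regret, this rate cannot hold for general preference matrices. Even with perfect evaluators, Saha, Koren, and Mansour [2] prove a lower bound of $\Omega(K^{1/3}T^{2/3})$; see also [3]. The reason is that good arms may be distinguishable only through costly duels with bad arms.

Biased evaluators therefore create a new decision: *on whom should the costly duels be spent?* Exploring with a poor evaluator is wasteful if an expert is about to arrive. Waiting is harmful if only spammers remain. A summary such as $\Gamma$ cannot describe this tradeoff.

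The closest result on unknown arrivals is due to Gur and Momeni [4]. In their bandit model, free auxiliary observations arrive arbitrarily, and standard algorithms are rate-optimal without knowing the arrival process. We show that this conclusion fails by a polynomial factor for average Borda regret.

Bandits with time-varying noise are studied in [5–7]. He and Gu [6] prove lower bounds for each variance sequence in linear contextual bandits, and note that these do not extend to fixed arms. For fixed arms, [7] relates simple regret to the sum of inverse variances. Other works let the agent choose its evaluator [8, 9], or shift exploration to slots with a low load [10]. We know of no earlier characterization of Borda regret for each arrival sequence, nor of the cost of not knowing the sequence.

### 1.2 Solution and Approach

We address two questions.

**Q1** What is the best possible regret for a given arrival sequence?

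**Q2** How close to that value can an agent come without seeing the future?

For Q1, the difficulty is that one unit of information may take arbitrarily many slots to arrive. An ordinary cumulative guarantee is then insufficient, because a single poor decision can last a long time. We construct a bandit procedure that controls the expected gap of every pull, with errors that are summable across accuracy scales. It reduces average regret to a deterministic scheduling problem. For Q2, we solve the online versions of that problem.

Under the model of Section 2, our contributions are as follows.

- We give formulas for the minimax weak and average regrets of every sequence, up to universal constants. The weak value is attained online and without the horizon (Theorem 1).
- Hiding future arrivals costs a factor $\Theta((T/K)^{1/21})$ in average regret in the worst case (Theorem 2). Two known bias levels cost only a constant (Proposition 2).
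- Hiding the horizon costs a factor with optimal exponent $(17-2\sqrt{70})/3$ (Theorem 3). In particular, no doubling trick preserves optimality for each sequence.

## 2 System Setup

Throughout, $K\ge3$ and $T\ge K$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants.

**Arm Model:** Arm $i$ beats arm $j$ with unknown probability $p_{ij}=1-p_{ji}$. Its Borda score is $\theta_i=\frac1{K-1}\sum_{j\ne i}p_{ij}$, and its gap is $\Delta_i=\max_j\theta_j-\theta_i$.

**Evaluator Bias Model:** The biases $\eta_1,\eta_2,\ldots\in[0,1]$ are fixed before play. In slot $t$, the agent sees $\eta_t$, selects arms $(i_t,j_t)$, and receives $Y_t\in\{-1,1\}$. Given the past and the selected arms,
$$\mathbb E[Y_t]=a_t(2p_{i_tj_t}-1),\qquad a_t=2\eta_t-1.$$
By negating $Y_t$ when necessary, we assume $a_t\ge0$. We call $g_t=a_t^2$ the *quality* of slot $t$, and $g=(g_t)$ the *arrival sequence*. A perfect evaluator has quality 1 and a spammer has quality 0.

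**Arm Selection and Regret:** As in [2], we allow $i_t=j_t$. The worst-case average and weak regrets of a randomized policy $\pi$ are
$$R^{\rm A}_T(\pi,g)=\sup_p\mathbb E\sum_{t\le T}\frac{\Delta_{i_t}+\Delta_{j_t}}2,\qquad R^{\rm W}_T(\pi,g)=\sup_p\mathbb E\sum_{t\le T}\min\{\Delta_{i_t},\Delta_{j_t}\}.$$
Let $\mathrm{OPT}^{\rm A}_T(g)$ and $\mathrm{OPT}^{\rm W}_T(g)$ be their infima over policies that are given $g$ and $T$. A policy is *online* if its decision in slot $t$ does not use $g_{t+1},g_{t+2},\ldots$. It is *horizon-free* if it does not use $T$.

**Definition 1** (Schedule). *A schedule is a sequence $x$ of exploration probabilities $x_t\in[0,1]$. For a given $g$, define*
$$J_t(x)=1+\frac1K\sum_{s<t}x_sg_s,\qquad W_T(x)=\max_{t\le T}\frac{t}{\sqrt{J_t(x)}},$$
$$F_T(x)=\sum_{t\le T}x_t+W_T(x),\qquad A_T=\min_xF_T(x).$$

The quantity $J_t$ measures the information per arm collected before slot $t$. A gap of order $J_t^{-1/2}$ can stay undetected until then, which explains $W_T$.

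The value $A_t$ is nondecreasing in $t$. For $t\ge K$, minimizing $X+(t/K)/\sqrt{1+X}$ over $X=\sum_{s\le t}x_s/K$ gives
$$A_t\ge K(t/K)^{2/3}/\sqrt2. \tag{1}$$

## 3 Known Arrival Case

### 3.1 Schedule-Based Algorithm

We turn any schedule $x$ into a policy.

**1) Feedback Pooling:** Mark slot $t$ as *explored* independently with probability $x_t$. Group the explored slots into consecutive blocks, closing a block as soon as its total quality reaches 1. In each slot of block $n$, duel an arm $I_n$ against a fresh, uniformly random other arm. When the block closes, form the sample
$$X_n=\frac12+\frac{\sum_ta_tY_t}{2\sum_tg_t}, \tag{2}$$
where the sums run over the block.

This sample has mean $\theta_{I_n}$ and is 1-sub-Gaussian by Hoeffding's lemma. Its law depends on the arm only through $\theta_{I_n}$, and is stochastically nondecreasing in that score.

**2) Arm Selection:** Choose $I_n$ using the following lemma, proved in Appendix A.

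**Lemma 1** (Summable Per-Pull Regret). *Consider $K$ arms with means in $[0,1]$. Suppose that pull $n$, applied to an arm of mean $\mu$, returns a fresh sample from a law $P_n(\mu)$. Suppose that this law has mean $\mu$, is 1-sub-Gaussian, and is stochastically nondecreasing in $\mu$. There is a procedure, depending only on $K$, with the following properties. Its pulls form epochs $k=0,1,\ldots$ of deterministic lengths $O(K4^k)$. If $r_k$ is the largest expected gap of a pull in epoch $k$, then*
$$\sum_{k\ge0}2^kr_k\lesssim1.$$

The usual minimax rate corresponds to $r_k\lesssim2^{-k}$. Summability is stronger, and it removes a logarithm from Theorem 1. Per-pull guarantees with logarithmic factors were studied in [11].

**3) Algorithm Details:** In an unexplored slot, play $(I_n,I_n)$, where $n$ is the first block not yet closed. Denote the resulting policy by $\pi_x$. In slot $t$, it needs only the first $t$ entries of $x$ and $g$.

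### 3.2 Regret Analysis

Policies and schedules are equivalent up to constants. The proof is in Appendix B.

**Proposition 1** (Reduction to Scheduling).

*(a) Every schedule satisfies $R^{\rm A}_T(\pi_x,g)\lesssim F_T(x)$ and $R^{\rm W}_T(\pi_x,g)\lesssim W_T(x)$.*

*(b) Every policy $\pi$ induces a schedule $x$ with $R^{\rm A}_T(\pi,g)\gtrsim F_T(x)$. If $\pi$ is online, then $x_t$ does not depend on later qualities. If $\pi$ is horizon-free, then $x$ does not depend on $T$.*

*(c) Every policy satisfies $R^{\rm W}_T(\pi,g)\gtrsim W_T(\mathbf 1)$, where $\mathbf 1$ is the all-ones schedule.*

This immediately answers Q1.

**Theorem 1** (Minimax Regret of Every Sequence). *For all $K\ge3$, $T\ge K$, and $g$,*
$$\mathrm{OPT}^{\rm W}_T(g)\asymp\max_{t\le T}\,t\sqrt{\frac K{K+\sum_{s<t}g_s}},\qquad \mathrm{OPT}^{\rm A}_T(g)\asymp A_T.$$
*The online, horizon-free policy $\pi_{\mathbf 1}$ attains the first value up to a constant, simultaneously for all $g$ and $T$.*

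## 4 Unknown Arrival Case

It remains to study average regret when the minimizer of $F_T$ cannot be computed in advance.

### 4.1 Threshold Algorithms

Let $h(u,J)>0$ be nonincreasing in $u$ and nondecreasing in $J$. The *threshold schedule* of $h$ is
$$x_t=\mathbb I\{g_t\ge h(t/K,J_t(x))\}.$$
It becomes more selective as information accumulates, and less selective as time passes. Write $\omega(y)=\min\{y,1/y\}^{1/15}$.

For a known horizon, put $\rho=(T/K)^{1/21}$ and use
$$h(u,J)=\frac{J}{\rho\,\omega(J/\rho^6)}\min\left\{\frac1{\rho^{14}},\left(\frac{J}{\rho^{14}u^2}\right)^{1/3}\right\}. \tag{3}$$
For an unknown horizon, put
$$\alpha=\frac{17-2\sqrt{70}}3,\qquad b=\frac23+\alpha,\qquad\lambda=\frac\alpha{1-\alpha},$$
and use
$$h(u,J)=\min\left\{(J/u^b)^{1/2},\ J^{1+\lambda}u^{2\lambda-1}\right\}. \tag{4}$$

### 4.2 Regret Analysis

**Theorem 2** (Price of Unknown Arrivals). *For all $K\ge3$ and $T\ge K$, with $T$ known to the policy,*
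$$\inf_{\pi\ \mathrm{online}}\ \sup_g\ \frac{R^{\rm A}_T(\pi,g)}{\mathrm{OPT}^{\rm A}_T(g)}\asymp\left(\frac TK\right)^{1/21}.$$
*Rule (3) attains the upper bound. The lower bound holds even if $g$ is promised to be one of two given sequences built from the same three evaluators.*

The proof is in Appendix C. With $m=\lfloor\rho\rfloor$, the two sequences have the following qualities.

| Slots | $t\le Km^6$ | $Km^6<t\le Km^{17}$ | $t>Km^{17}$ |
|---|---|---|---|
| $g^+$ | $1$ | $m^{-9}$ | $1$ |
| $g^-$ | $1$ | $m^{-9}$ | $0$ |

On $g^+$, the first period supplies enough information to wait out the poor evaluator. On $g^-$, that evaluator is the last source of information and should be used fully. The agent must decide before the two sequences differ.

The third evaluator is necessary, as we prove in Appendix D.

**Proposition 2** (Two Bias Levels). *If $T$ is known and all qualities belong to a known two-element set, an online policy satisfies $R^{\rm A}_T(\pi,g)\lesssim\mathrm{OPT}^{\rm A}_T(g)$ for every such $g$.*

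Hiding the horizon is more costly than hiding the arrivals. The proof is in Appendix E.

**Theorem 3** (Price of an Unknown Horizon). *Let $K\ge3$ and $\alpha=(17-2\sqrt{70})/3$.*

*(a) Rule (4) gives an online, horizon-free policy with $R^{\rm A}_T(\pi,g)\lesssim(T/K)^\alpha\,\mathrm{OPT}^{\rm A}_T(g)$ for all $g$ and $T\ge K$.*

*(b) For every $N$, there is a sequence $g$ with three quality levels such that every horizon-free policy, even one given $g$, has $R^{\rm A}_T(\pi,g)\gtrsim(T/K)^\alpha\,\mathrm{OPT}^{\rm A}_T(g)$ for some $T\ge N$.*

## 5 Examples

We compare two crowds with the same long-run mean quality $\Gamma$ per slot, where $1/\Gamma$ is an integer. Each entry below is capped at $T$ and holds up to constants.

| Crowd | Weak regret | Average regret |
|---|---|---|
| Every evaluator has quality $\Gamma$ | $\sqrt{KT/\Gamma}$ | $(K/\Gamma)^{1/3}T^{2/3}$ |
| Every $(1/\Gamma)$-th evaluator is perfect, and the rest are spammers | $\sqrt{KT/\Gamma}$ | $K^{1/3}T^{2/3}+\sqrt{KT/\Gamma}$ |

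**Weak Regret:** Both crowds have $J_t(\mathbf 1)\asymp1+\Gamma t/K$, so Theorem 1 gives these entries. For identical evaluators and fixed $K$, the optimal dependence is $\Gamma^{-1/2}$, compared with $\Gamma^{-1}$ in [1]. No logarithm is needed.

**Average Regret:** For the first crowd, exploring early is best, and we minimize $n+T/\sqrt{1+\Gamma n/K}$ over the number $n$ of explored slots. For the second, exploring with at most the first $n$ perfect evaluators gives $F_T\lesssim n+T\sqrt{K/n}+W_T(\mathbf 1)$. The matching lower bound follows from (1) and $A_T\ge W_T(\mathbf 1)$. Thus concentrating quality in a few evaluators can reduce average regret polynomially while leaving weak regret unchanged.

## 6 Conclusion and Limitations

We characterized the minimax Borda regrets of every evaluator sequence. Knowledge of the future is worth only a constant for weak regret. For average regret it is worth a polynomial factor, whose exponent we determined for both known and unknown horizons.

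There are three limitations. First, the upper bounds require each bias to be known on arrival and the sequence to be fixed before play. Second, the average-regret lower bounds use general preference matrices, and we make no claim for Bradley–Terry arms. Third, the separations are asymptotic. The constants are not optimized, and the hard sequences contain an evaluator whose quality decreases with $T/K$.

## Appendix A  Proof for Lemma 1

The thinning step below adapts median elimination [12]. The exchange argument follows the idea of monotonicity under transpositions in [13].

### A.1 Procedure

Let $D$ be a large universal integer, $L=\lceil\log_{16}K\rceil$, and $c_r=\lceil K/16^r\rceil$. Epoch $k$ has accuracy $\varepsilon=2^{-k}$ and starts with an incumbent arm $w=w_k$. The arm $w_0$ is arbitrary.

A *test* has a number of seats and a length $s$. It places the tested arms in distinct seats uniformly at random. It then visits the seats in order and pulls each occupant $s$ times, pulling $w$ instead when the seat is empty. An occupant's *score* is the mean of its $s$ samples.

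1. Pull $w$ for $DK4^k$ steps. Let $\nu$ be the sample mean.
2. **Screening.** Start with all arms. For $\ell=k,k-1,\ldots,0$, test the survivors with $K3^\ell$ seats and length $D(\ell+1)4^{k-\ell}$. Discard those scoring below $\nu-2^{\ell+1}\varepsilon$. Let $S_0$ be the final set.
3. **Thinning.** For $r=0,\ldots,L$, test $S_r$ with $2^rc_r$ seats and length $D4^{k+r}$. If $r<L$, let $S_{r+1}$ contain the $\min\{c_{r+1},|S_r|\}$ highest scorers, breaking ties by seat number.
4. If $S_L=\{v\}$ and the last score of $v$ is at least $\nu-2\varepsilon$, *accept* $v$ and set $w_{k+1}=v$. Otherwise set $w_{k+1}=w$.

Since $c_r\le16K/16^r$ for $r\le L$, the epoch has deterministic length $O(K4^k)$.

### A.2 Proof Details

Label the arms so that $\mu_1\ge\dots\ge\mu_K$, and put $\Delta_j=\mu_1-\mu_j$. Write $[m]=\{1,\ldots,m\}$, and let $\|\cdot\|$ be the $L^{32}$ norm.

**Step 1: Better arms survive more often.** Condition on $w$ and $\nu$. We claim that every survivor set $S$ satisfies
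$$\Pr(S=B\cup\{i\})\ge\Pr(S=B\cup\{j\})\quad\text{for }i<j\text{ and }i,j\notin B. \tag{5}$$
This holds for the initial set $[K]$. For the induction, use a quantile coupling to make each seat's score a nondecreasing function of its occupant's mean. Consider an outcome of a test that retains $B\cup\{j\}$.

- If $i$ also entered the test, exchange the seats of $i$ and $j$. A retained score weakly increases and a discarded score weakly decreases.
- If $i$ did not enter, replace $j$ by $i$. A retained score weakly increases. By induction, the new entering set is at least as likely as the old one.

In both cases the same seats are retained, and they now hold $B\cup\{i\}$. The maps are injective and preserve the seating probabilities. This proves (5).

By (5), inclusion probabilities are nonincreasing in the arm index. Moreover, given $|S_r|=c_r$ and $S_r\cap[i-1]=\emptyset$, arm $i$ is a most likely member of $S_r$. It therefore belongs to $S_r$ with conditional probability at least $c_r/K$. Hence
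$$\Pr(j\in S_r)\le c_r/j,\qquad\Pr(|S_r|=c_r,\ S_r\cap[m]=\emptyset)\le e^{-m/16^r}. \tag{6}$$

**Step 2: Screening keeps a good arm.** Suppose $\Delta_m\le\varepsilon/2$. Except with probability $e^{-DK/8}$, we have $\nu\le\mu_1+\varepsilon/2$. In that case, an arm $j\le m$ can fail test $\ell$ only by scoring below $\mu_j-2^\ell\varepsilon$. This has probability at most $e^{-D(\ell+1)/2}$.

We may draw screening seats for all $K$ arms in advance, with discarded arms leaving their seats empty. Given these seats, the potential scores of different arms are independent. Thus, for large $D$,
$$\Pr(S_0\cap[m]=\emptyset\mid w)\le e^{-DK/8}+\Big(\sum_{\ell\ge0}e^{-D(\ell+1)/2}\Big)^m\le2e^{-Dm/8}. \tag{7}$$

**Step 3: Thinning loses little.** Let $M_r$ be the best mean in $S_r$, with all $M_r=0$ if $S_0$ is empty. Suppose $M_r-M_{r+1}>y$. Then either the best arm of $S_r$ is underestimated by $y/2$, or all $c_{r+1}\ge c_r/16$ retained arms are overestimated by $y/2$. By Markov's inequality for the number of overestimates, this has probability at most $17\exp(-D4^{k+r}y^2/8)$.

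Integrating the tails and summing over stages gives
$$\|M_r-M_L\|\le C\varepsilon2^{-r}/\sqrt D, \tag{8}$$
where $C$ is independent of $D$. This also holds conditionally on $w$.

**Step 4: Moments of the incumbent.** Let $G$ be the event that $1\in S_0$, $M_0-M_L\le\varepsilon/2$, $\nu\le\mu_1+\varepsilon/2$, and the last score is at least $\mu_v-\varepsilon$. On $G$, arm $v$ is accepted and $\Delta_v\le\varepsilon/2$. By (7), (8), and sub-Gaussian tails, we can fix $D$ so that $\Pr(G^c\mid w)\le4^{-32}$.

Whenever $v$ is accepted,
$$\Delta_v\le\Delta_w+2\varepsilon+|\nu-\mu_w|+|\text{last score}-\mu_v|.$$
Splitting according to $G$ gives $\|\Delta_{w_{k+1}}\|\le\frac14\|\Delta_{w_k}\|+O(2^{-k})$. By induction,
$$\|\Delta_{w_k}\|\lesssim2^{-k}. \tag{9}$$

**Step 5: Summability for the incumbent.** Let $U_k=\Delta_v$ if epoch $k$ accepts an arm $v$, and $U_k=0$ otherwise. Then $\mathbb E\Delta_{w_{k+1}}\le\frac14\mathbb E\Delta_{w_k}+\mathbb EU_k$. To prove
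$$\sum_k2^k\,\mathbb E\Delta_{w_k}\lesssim1, \tag{10}$$
it therefore suffices to bound $\sum_k2^k\mathbb EU_k$.

Let $N(y)=|\{j:\Delta_j\le y\}|\ge1$. Call $y\in\{2^{-1},2^{-2},\ldots\}$ *occupied* if $N(2y)>N(y)$. Put
$$P_{k,y}=\Pr(y<U_k\le2y),\qquad f_y=\min\left\{1,\frac{N(2y)-N(y)}{N(y)}\right\}.$$
Then $\sum_k2^k\mathbb EU_k\le2\sum_{y\text{ occupied}}\sum_k(y/\varepsilon)P_{k,y}$. By (6) with $c_L=1$, and by (9),
$$P_{k,y}\le f_y,\qquad P_{k,y}\lesssim(\varepsilon/y)^{32}. \tag{11}$$
We also have
$$\Pr(U_k>y)\lesssim(\varepsilon/y)^{32}N(y/2)^{-4}\quad\text{for }0<y\le\varepsilon. \tag{12}$$
To see this, put $m=N(y/2)$ and $r=\lfloor\frac12\log_{16}m\rfloor$. Either $|S_r|=c_r$ or $S_r=S_0$. By (6) and (7), $S_r$ misses $[m]$ with probability at most $e^{-\sqrt m}+2e^{-Dm/8}\lesssim m^{-4}$. If $S_r$ meets $[m]$, then $U_k>y$ forces $M_r-M_L>y/2$. Now (8) and $2^r\ge m^{1/8}/2$ give (12).

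*Terms with $y\le\varepsilon$.* Fix $y$ and put $m=N(y/2)$. As $k$ varies, $z=ym^{1/8}/\varepsilon$ runs through a geometric progression. By (11) and (12), these terms sum to at most a constant times
$$m^{-1/8}\sum_zz\min\{f_y,z^{-32}\}\lesssim m^{-1/8}f_y^{31/32}.$$
Group the occupied $y$ according to $2^d\le N(y/2)<2^{d+1}$. At most two members of a group have $N(2y)\ge2^{d+1}$. There are at most $2^d$ other members, and their values $f_y$ sum to at most 1. By Hölder's inequality, the total is at most a constant times
$$\sum_{d\ge0}2^{-d/8}(2+2^{d/32})\lesssim1.$$

*Terms with $y=2^d\varepsilon$ and $d\ge1$.* Apply (12) at $\varepsilon$, and take the geometric mean with the second bound in (11). This gives
$$P_{k,y}\lesssim2^{-16d}N(2^{-d-1}y)^{-2}.$$
For the $i$-th smallest occupied $y$, we have $N(2^{-d-1}y)\ge\max\{1,i-d-1\}$. These terms therefore total $O(\sum_d2^{-15d}(d+2))=O(1)$. This proves (10).

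**Step 6: Tested arms.** If arm $j$ passes screening test $\ell$, then
$$\Delta_j\le\Delta_w+|\nu-\mu_w|+|\text{score}-\mu_j|+2^{\ell+1}\varepsilon.$$
By (9), the right side has norm $O(2^\ell\varepsilon)$. So an arm with $\Delta_j>0$ passes with probability $O((2^\ell\varepsilon/\Delta_j)^{32})$.

Consequently, $j$ enters screening test $\ell$ with probability $O(\min\{1,(2^\ell\varepsilon/\Delta_j)^{3/2}\})$. This includes $\ell=k$, since $2^k\varepsilon=1$. Put $q_j=\min\{1,(\varepsilon/\Delta_j)^{3/2}\}$. As $2^{3/2}<3$, a given screening seat holds $j$ with probability $O(q_j/K)$.

By (6), a given seat of thinning test $r$ holds $j$ with probability
$$\frac{\Pr(j\in S_r)}{2^rc_r}\le\frac{(c_r/j)^{3/4}\Pr(j\in S_0)^{1/4}}{2^rc_r}\lesssim K^{-1/4}j^{-3/4}q_j.$$
All remaining pulls go to $w_k$. Since $1/K\le K^{-1/4}j^{-3/4}$,
$$2^kr_k\lesssim2^k\mathbb E\Delta_{w_k}+\sum_{j:\Delta_j>0}K^{-1/4}j^{-3/4}\min\{2^k\Delta_j,(2^k\Delta_j)^{-1/2}\}.$$
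For each $j$, the minimum sums to $O(1)$ over $k$. Also $\sum_jK^{-1/4}j^{-3/4}\le4$. Together with (10), this proves the lemma. ∎

## Appendix B  Proof for Proposition 1

**Part (a).** Dueling against a uniform opponent is the standard Borda reduction; see [3]. Let $\xi_t\in\{0,1\}$ be the exploration marks. Given $\xi$, the blocks are deterministic and the samples (2) satisfy Lemma 1. Blocks that never close produce no sample, so their laws may be defined arbitrarily.

Let $n(t)$ be the first block not closed before slot $t$. Each block has quality below 2, so $K(J_t(\xi)-1)\le2n(t)$. If $n(t)$ belongs to epoch $k$ and $t\le T$, then $J_t(\xi)\lesssim4^k$ and hence $t\lesssim2^kW_T(\xi)$. There are thus $O(2^kW_T(\xi))$ such slots. Lemma 1 gives
$$\mathbb E\Big[\sum_{t\le T}\Delta_{I_{n(t)}}\Bigm|\xi\Big]\lesssim W_T(\xi).$$
This bounds the weak regret. The average regret is bounded by adding $\sum_{t\le T}\xi_t$.

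It remains to compare $\xi$ with $x$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the process $\exp(\sum_{s<t}(x_s/2-\xi_s)g_s)$ is a supermartingale starting at 1. Let $Z\ge0$ be the supremum of its logarithm. Ville's inequality gives $\Pr(Z>z)\le e^{-z}$, so $\mathbb EZ\le1$.

For every $t$, we have $J_t(x)\le2(1+Z)J_t(\xi)$. Therefore $\mathbb EW_T(\xi)\le2W_T(x)$, which proves (a).

**Part (b).** We use the two-group instance of [2]. Split the arms into $n=\lceil K/2\rceil$ top arms and $K-n$ bottom arms. In the matrix $p^0$, duels within a group are fair, and top beats bottom with probability $5/8$.

Let $x_t$ be the probability, under $p^0$, that slot $t$ compares a top arm with a bottom arm. This schedule has the stated dependence on $g$ and $T$. Each such duel costs at least $1/16$, so $R^{\rm A}_T\ge\sum_{t\le T}x_t/16$.

Fix $t\le T$ and put $\delta=1/(16\sqrt{J_t(x)})$. For each top arm $i$, let $p^i$ raise its winning probability against bottom arms to $5/8+\delta$. Every other arm then has gap at least $\delta/2$.

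All feedback probabilities lie in $[1/4,3/4]$. An affected duel in slot $s$ therefore contributes at most $\frac{16}3g_s\delta^2$ to the KL divergence. Let $\mathbb P_i$ be the law under $p^i$ of the history through the selection in slot $t$. The chain rule gives
$$\frac1n\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{16\delta^2}{3n}\sum_{s<t}x_sg_s\le\frac{32}3\delta^2J_t(x)=\frac1{24}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/6$.

For each $s\le t$, the average over $i$ of $\mathbb P_i(i_s=i)$ is thus at most $1/n+1/6\le2/3$. The same holds for $j_s$. Hence $R^{\rm A}_T\ge t\delta/6$. Maximizing over $t$ proves (b).

**Part (c).** Now let all duels in $p^0$ be fair. Let $p^i$ make arm $i$ beat every other arm with probability $1/2+\delta$, where $\delta=1/(16\sqrt{J_t(\mathbf 1)})$. Each duel is affected in at most two of the $K$ alternatives, so the average divergence is again at most $1/24$.

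For $s\le t$, the average of $\mathbb P_i(i\in\{i_s,j_s\})$ is at most $2/K+1/6\le5/6$. All other arms have gap at least $\delta$, so $R^{\rm W}_T\ge t\delta/6$. Maximizing over $t$ completes the proof. ∎

## Appendix C  Proof for Theorem 2

By Proposition 1 and Theorem 1, it suffices here and in the next two appendices to compare $F_T(x)$ with $A_T$.

### C.1 Lower Bound

Every ratio is at least 1, so assume $m=\lfloor\rho\rfloor\ge2$. Then $T\asymp Km^{21}$. Take $g^\pm$ from Section 4.2.

On $g^+$, explore the first $Km^6$ slots and the $Km^{14}$ slots immediately after slot $Km^{17}$. The quantity $t/\sqrt{J_t}$ is at most $Km^6$ during the first exploration, at most $2Km^{14}$ until the second one ends, and at most $T/m^7$ afterwards. Thus $A_T\lesssim Km^{14}$ on $g^+$.

On $g^-$, explore the first $Km^{17}$ slots. Afterwards $J_t\ge m^8$. Thus $A_T\lesssim Km^{17}+T/m^4\lesssim Km^{17}$ on $g^-$.

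An online schedule is the same on both sequences through slot $Km^{17}$. Let $X=\sum_{t\le Km^{17}}x_t$.

- If $X\ge Km^{15}$, then $F_T(x)\gtrsim mA_T$ on $g^+$.
- If $X<Km^{15}$, then on $g^-$ we have $J_T\le1+m^6+m^{-9}X/K\le3m^6$. Hence $F_T(x)\ge T/\sqrt{J_T}\gtrsim Km^{18}\gtrsim mA_T$.

This proves the lower bound.

### C.2 Two Properties of Threshold Schedules

**Lemma 2.** *Let $x$ be the threshold schedule of $h$, and write $J_t=J_t(x)$.*

*(a) If $u=t/K$, $J=J_t$, and $V\ge A_t/K$, then*
$$(u/V)^2\le J+\int_0^Vh(s,J)\,ds.$$

*(b) Any nonempty set $E$ of explored slots with $J_t\in[2^i,2^{i+1})$ has $|E|\le2K\max_{t\in E}J_t/g_t$.*

*Proof.* Let $x^*$ minimize $F_t$. Then $J_t(x^*)\ge(u/V)^2$ and $\sum_{s\le t}x^*_s\le KV$. Every slot $s<t$ skipped by $x$ has $g_s<h(s/K,J)$. Therefore
$$J_t(x^*)\le J+\frac1K\sum_{s<t}x_s^*h(s/K,J).$$
Since $h(\cdot,J)$ is nonincreasing and $0\le x^*_s\le1$, the last term is at most the integral in (a).

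For (b), the total quality of $E$ is at most $K2^i+1\le2K2^i$. Divide by the smallest quality in $E$. ∎

### C.3 Upper Bound

Use rule (3) and put $V=\max\{\rho^{14},A_T/K\}$. By (1), $KV\asymp A_T$. For a slot $t\le T$, write
$$u=t/K,\qquad J=J_t,\qquad y=J/\rho^6,\qquad Q=\frac u{V\sqrt J}.$$
Applying Lemma 2(a) and bounding $h$ by each of its two branches gives
$$Q^2\le1+\frac V{\rho^{15}\omega(y)},\qquad Q^2\le1+\frac{3(VJ/\rho^{14})^{1/3}}{\rho\,\omega(y)}. \tag{13}$$

**Bound on $W_T(x)$:** Suppose $Q^2\ge2$. Substituting $V\le\rho^{21}/(Q\sqrt J)$ in (13) yields
$$Q^3\le\frac{2\rho^3y^{-1/2}}{\omega(y)},\qquad Q^{7/3}\le\frac{6\rho^{7/3}y^{1/6}}{\omega(y)}.$$
The first inequality gives $Q\lesssim\rho$ if $y\ge1$, and the second does so if $y\le1$. The same conclusion is immediate if $Q^2<2$. As $t/\sqrt J=QKV$, we obtain $W_T(x)\lesssim\rho A_T$.

**Bound on $\sum_tx_t$:** Since $\rho^{-6}\le y\le2\rho^{15}$, we have $\omega(y)\ge1/(2\rho)$. The first inequality in (13) then gives $Q^2\le3V/\rho^{14}$, that is, $\rho^{14}u^2/J\le3V^3$. Every explored slot therefore satisfies
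$$J/g_t\le\rho\,\omega(y)\max\{\rho^{14},(\rho^{14}u^2/J)^{1/3}\}\lesssim\rho V\omega(y).$$
By Lemma 2(b), $\sum_{t\le T}x_t\lesssim\rho KV\sum_i\omega(2^i/\rho^6)\lesssim\rho A_T$. ∎

## Appendix D  Proof for Proposition 2

Let the qualities be $\gamma_0<\gamma_1$. Put $\tau=T/K$, $V=A_T/K$, and $\bar J=(\gamma_1\tau)^{2/3}$. Write $u=t/K$. Explore a high-quality slot when $J_t\le\bar J$, and a low-quality slot when $J_t\le(\gamma_0u)^{2/3}$.

**Bound on $W_T(x)$:** An optimal schedule shows that $\tau^2/V^2\le1+\gamma_1V$. Hence
$$\tau/\sqrt{\max\{1,\bar J\}}\lesssim V. \tag{14}$$
This gives $u/\sqrt{J_t}\lesssim V$ whenever $J_t>\bar J$.

If $J_t\le\bar J$, then all earlier high-quality slots were explored. Comparison with the optimal schedule gives $u^2/V^2\le J_t+\gamma_0V$. Thus either $u/\sqrt{J_t}\lesssim V$, or $\gamma_0>0$ and $u/(\gamma_0u)^{1/3}\lesssim V$.

The second case implies the first, because $J_t\ge(\gamma_0u/2)^{2/3}$. Indeed, if this inequality failed, then $\gamma_0u/2>1$ and every slot in $[t/2,t)$ was explored. That would give $J_t\ge1+\gamma_0(t/2-1)/K\ge\gamma_0u/2$, a contradiction. Therefore $W_T(x)\lesssim A_T$.

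**Bound on $\sum_tx_t$:** If any high-quality slot is explored, then $\bar J\ge1$. The number of such slots is at most $K\bar J/\gamma_1=T/\sqrt{\bar J}$, which is $O(A_T)$ by (14).

If any low-quality slot is explored, let $t$ be the last one. Their number is at most $KJ_t/\gamma_0\le t/\sqrt{J_t}\le W_T(x)$. ∎

## Appendix E  Proof for Theorem 3

Put $\kappa=2b/3\approx0.504$. The equation $3\alpha^2-34\alpha+3=0$, which $\alpha$ solves, is equivalent to
$$\alpha(2+\kappa)=(1-b)(1-\alpha). \tag{15}$$

### E.1 Lower Bound

Let $z=(1-b)/(2\alpha)>1$. By (15),
$$z-\kappa/2=1+\alpha z,\qquad z-(1+\kappa-b)/2=1.$$
Take a perfect cube $n>1$ with $Kn^{2/3}\ge N$, and set
$$T_1=Kn^{2/3},\qquad T_2=Kn,\qquad T_3=\lceil Kn^z\rceil.$$
Let $g_t=1$ for $t\le T_1$, let $g_t=n^{\kappa-b}$ for $T_1<t\le T_2$, and let $g_t=0$ afterwards.

Exploring the first $\lceil Kn^{4/9}\rceil$, $T_1$, and $T_2$ slots, respectively, shows that
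$$A_{T_1}\lesssim Kn^{4/9},\qquad A_{T_2}\lesssim Kn^{2/3},\qquad A_{T_3}\lesssim Kn+T_3n^{-(1+\kappa-b)/2}\lesssim Kn.$$

A horizon-free policy induces one schedule $x$ for all three horizons. We are done unless $F_{T_i}(x)\le(T_i/K)^\alpha A_{T_i}$ for $i=1,2$. In that case,
$$\sum_{t\le T_1}x_t\lesssim Kn^{4/9+2\alpha/3}=Kn^\kappa,\qquad\sum_{t\le T_2}x_t\lesssim Kn^b.$$
It follows that $J_{T_3}(x)\lesssim n^\kappa$. Hence
$$F_{T_3}(x)\gtrsim Kn^{z-\kappa/2}=Kn^{1+\alpha z}\gtrsim(T_3/K)^\alpha A_{T_3}.$$

### E.2 Upper Bound

Use rule (4) and put $\tau=T/K$. For a slot $t\le T$, write $u=t/K$, $J=J_t$, $V=A_t/K$, and $Q=u/(V\sqrt J)$.

**Bound on $W_T(x)$:** Lemma 2(a) with the second branch gives
$$Q^2\le1+\frac{(V\sqrt J)^{2\lambda}}{2\lambda}=1+\frac{(u/Q)^{2\lambda}}{2\lambda}.$$
Thus $Q\lesssim1+u^{\lambda/(1+\lambda)}=1+u^\alpha$, and $W_T(x)\lesssim\tau^\alpha A_T$.

**Bound on $\sum_tx_t$:** By (1), the slots $t<K$ contribute $O(A_T)$.

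A slot with $g_t\ge(J/u^b)^{1/2}$ has $J\le\tau^b$ and $J/g_t\le(J\tau^b)^{1/2}$. By Lemma 2(b) and (1), there are $O(K\tau^b)=O(\tau^\alpha A_T)$ such slots.

Every remaining explored slot has $u\ge1$ and meets the second threshold. Put $y=u^\kappa/J$. Equation (15) gives $1-2\lambda=b+\kappa\lambda$, so
$$J/g_t\le u^{1-2\lambda}J^{-\lambda}=u^by^\lambda. \tag{16}$$

Write $V=vu^{2/3}$, where $v\gtrsim1$ by (1). Lemma 2(a) with the first branch gives $(u/V)^2\lesssim J+J^{1/2}V^{1-b/2}$. Divide by $u^{2/3}$ and use $\kappa=2b/3<2/3$. For $y\ge1$, we obtain
$$v^{-2}\lesssim y^{-1}+y^{-1/2}v^{1-b/2}\lesssim y^{-1/2}v.$$
Hence $v\gtrsim\max\{1,y^{1/6}\}$ for all $y$.

Since $1/15<\lambda<1/10$, inequality (16) now yields
$$J/g_t\lesssim u^\alpha V\min\{y^\lambda,y^{\lambda-1/6}\}\le u^\alpha V\,\omega(u^\kappa/J)\le\tau^\alpha\frac{A_T}K\,\omega(\tau^\kappa/J).$$
The last step uses $\kappa/15<\alpha$. By Lemma 2(b), the number of these slots is at most a constant times
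$$\tau^\alpha A_T\sum_i\omega(\tau^\kappa/2^i)\lesssim\tau^\alpha A_T.$$
This completes the proof. ∎
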